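# Subspace Clustering with Cluster-Dependent Irrelevant Features via Isotropic Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless subspace clustering when each cluster has its own unknown set of irrelevant features, filled in by an adversary. Consider $L\le 2^d$ subspaces of dimension $d$ that pairwise meet only at the origin, with points in general position. Suppose that a nonzero vector in the sum of two subspaces vanishes on at most a fraction $\sigma$ of the features. For every fixed $\eta>0$, we give a polynomial-time algorithm that tolerates a fraction $1/3-\sigma-\eta$ of irrelevant features per cluster. It makes no false connections and clusters all but $(Ld)^{O(\log L)}$ points, with no assumption on angles, magnitudes or the distribution of the points. The constant $1/3$ is optimal. With the same slack, the algorithm reaches the optimal fraction $1/2$ for irrelevant features common to all points. It reaches the optimal fraction $1/4$, with vanishing error from quasi-polynomially many points, when they vary from point to point within an unknown family of bounded VC dimension. If cluster-dependent irrelevant entries are generic, a fraction $\sigma+\eta$ of relevant features and $(Ld)^{O(\log L)}$ points per cluster suffice for exact recovery.

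## 1 Introduction

A low-dimensional model rarely describes every feature of a high-dimensional data set, and the features it fails to describe may differ across the data. Different groups of patients involve different genes, and different images are occluded in different places. Cluster-dependent relevance motivated the early work on projected clustering [1, 2]. We study it for data drawn from a union of linear subspaces.

Subspace clustering asks for the partition of the points according to their subspaces. Sparse subspace clustering [10, 18] and thresholding [14] have guarantees when the subspaces are separated and the points are well spread. Algebraic methods [4, 20] avoid separation, but need more points and genericity with respect to higher-degree polynomials. Sampling all-inlier subsets [11] needs only linear general position, but takes time exponential in $d$.

Qu and Xu [17] introduced irrelevant features into this problem. Building on the trimmed inner product of [6], they showed that in a random model their robust Dantzig selector tolerates a fraction of about $1/d$ of irrelevant features, common to all points. They left open the semi-random model, in which the subspaces are fixed, and the model in which the corrupted positions vary between points.

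A similar $1/d$ scaling appears for missing entries [5, 19], and an inverse-rank scaling appears in robust PCA with adversarial support [15]. Robust subspace recovery [3, 13, 16] treats corruption of entire vectors. It can be applied to the rows of the data matrix when the relevant rows are common to all clusters and jointly of low rank. In our setting every row and every column may be corrupted.

**Our contribution:** We show that two overlaps govern the problem. Let $a$ be the smallest fraction of relevant features shared by two points of one cluster, and let $b$ be the same quantity for points of different clusters. Up to slack, pairwise disjoint subspaces can be clustered when
$$a+b>1\qquad\text{and}\qquad a>1/2,$$
provided the number of points is quasi-polynomial in $d$ and in the number of corruption patterns. This gives the fractions $1/2$, $1/3$ and $1/4$ for common, cluster-dependent and structured point-dependent irrelevant features. We prove that all three are optimal.

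The assumptions on the clean data concern only ranks, so they cover the semi-random model with arbitrarily small angles. We know of no published efficient algorithm that tolerates a constant fraction of adversarial features under such assumptions. The cost is the sample size. Whereas [17] needs only a constant multiple of $d$ points per subspace, we need a large polynomial in $d$ even for a fixed number of patterns.

The method uses Forster transforms [12], the decomposition into transformable parts of [8], and thresholding of inner products as in [14]. The connection between Forster transforms and subspace recovery is due to Hardt and Moitra [13]. So is the idea behind our verification step, that a random sample need only contain *enough* inliers.

## 2 Problem setup and method

### 2.1 Notations and model

The clean matrix $X^0\in\mathbb R^{p\times N}$ has columns $x_i^0$, partitioned into clusters $C_1,\dots,C_L$ with $L\ge2$. The points of $C_l$ lie in a subspace $S_l$ of dimension $d$, and $l(i)$ is the label of point $i$.

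Point $i$ has an unknown set $A_i\subseteq[p]$ of relevant features, with $|A_i|\ge(1-\epsilon)p$. The observed matrix $X$ agrees with $X^0$ at $(f,i)$ whenever $f\in A_i$. Its other entries are arbitrary. These entries and the sets $A_i$ may depend on all of $X^0$. We write $X_{R,J}$ for the submatrix with rows $R$ and columns $J$, and $X_J$ when all rows are kept.

We make three assumptions on the clean data.

- **(A1)** Any $d$ or fewer points of one cluster are linearly independent, and no point lies in another cluster's subspace.
- **(A2)** $\dim(S_l+S_k)\ge r$ for $l\ne k$, where $r$ is an integer with $d<r\le2d$.
- **(A3)** A nonzero vector in any $S_l+S_k$ has at most $\sigma p$ zero coordinates.

The case $r=2d$ is that of pairwise disjoint subspaces. Given (A2), assumption (A1) holds almost surely if the points are drawn independently from any densities on the subspaces. Assumption (A3) replaces incoherence. For $p\ge2d$, generic subspaces satisfy (A2) and (A3) with $r=2d$ and $\sigma<2d/p$.

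The model of [17] has $D$ true and $D_1$ appended features. It is the case $p=D+D_1$ with all $A_i$ equal. To define clean values on the appended features, apply one generic linear map to the true features. This adds fewer than $2d$ zeros in (A3).

Let $a$ and $b$ satisfy
$$|A_i\cap A_j|\ge ap\ \text{ if } l(i)=l(j),\qquad |A_i\cap A_j|\ge bp\ \text{ if } l(i)\ne l(j),$$
where $i=j$ is allowed. Fix a slack $\eta\in(0,1/2]$ and a large absolute constant $c_0$, and put
$$\xi=\eta/10,\qquad m=\lceil c_0d/\eta^3\rceil,\qquad \gamma=\xi^2d/m,\qquad \theta=\gamma/20 .$$
The data have **at most $K$ patterns** if, for every set $F$ of at most $m$ features, the pair $(l(i),A_i\cap F)$ takes at most $K$ values. Three cases are of particular interest.

| Irrelevant features | $a$ | $b$ | $K$ | Threshold $\epsilon^*$ |
|---|---|---|---|---|
| Common: all $A_i$ are equal | $1-\epsilon$ | $1-\epsilon$ | $L$ | $1/2$ |
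| Cluster-dependent: $A_i=A^{(l(i))}$ | $1-\epsilon$ | $1-2\epsilon$ | $L$ | $1/3$ |
| Point-dependent: $\{A_i\}$ has VC dimension $v$ | $1-2\epsilon$ | $1-2\epsilon$ | $L(m+1)^v$ | $1/4$ |

The last value of $K$ follows from Sauer's lemma [7].

### 2.2 Method

Draw $m$ features independently and uniformly. Let $Y$ and $Y^0$ consist of the corresponding rows of $X$ and $X^0$, and let $y_i$ be the columns of $Y$. The algorithm aborts if some $y_i$ is zero.

A set $J$ of columns of rank $w$ is **isotropic** if there is a linear isomorphism $\Phi$ from their span to $\mathbb R^w$ such that the unit vectors $u_i=\Phi y_i/\|\Phi y_i\|_2$ satisfy
$$(1-\theta)\frac{|J|}{w}\,\mathrm{Id}\preceq\sum_{i\in J}u_iu_i^T\preceq(1+\theta)\frac{|J|}{w}\,\mathrm{Id}. \tag{1}$$
Lemma 1 below extracts a large isotropic subset from any set of nonzero columns.

Suppose that a set contains many points from two clusters. On the features relevant to both, the second cluster contributes directions that the first does not span, and irrelevant entries cannot remove these directions. In the position (1), this rank deficiency forces the first cluster to have unusually large inner products. Thresholding can therefore increase its share.

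**Descent$(U,\alpha)$.** Put $H=\lceil\theta^{-1}\ln(1/\alpha)\rceil$. Choose $h$ uniformly from $\{1,\dots,H\}$, set $I=U$, and perform $h$ rounds of the following steps.

1. Partition $I$ into isotropic parts by applying Lemma 1 repeatedly to the remaining points.
2. Choose $j\in I$ uniformly, and let $J$ be its part.
3. Choose $\tau\in[0,1]$ uniformly, and replace $I$ by $\{i\in J:\langle u_i,u_j\rangle^2\ge\tau\}$.

Return the last part $J$.

**Test$(J)$.** Draw $r-1$ rows of $Y_J$ independently and uniformly. Accept if their span contains at least $(a-2\xi)m$ rows of $Y_J$.

Unless stated otherwise, we take $\alpha=1/K$ and set
$$Q=H\Big(\frac{m}{\theta\alpha}\Big)^{2H},\qquad M=2KdQ^2 . \tag{2}$$
Thus $M\le(Kd)^{c_\eta\log K}$, where $c_\eta$ denotes a constant depending only on $\eta$.

**Clustering algorithm.** If $N\le M$, leave all points unassigned. Otherwise fix a group size $n_1\ge KdQ$, and let $n_2=\lceil100N^2Q^2/\xi\rceil$.

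1. Start with $U=[N]$. Repeat $n_2$ times, or until $U$ is empty: run Descent on $U$ to get $J$. If $|J|\ge n_1$ and Test$(J)$ accepts, declare $J$ a *group* and remove it from $U$.
2. For every two groups, repeat $n_2$ times: run Descent inside each to get $J$ and $J'$. If both have at least $Kd$ points and Test$(J\cup J')$ accepts, link the groups.
3. Output the unions of the connected components of groups.

**Success criterion:** Misclassified points are counted under the best one-to-one matching of output clusters to true clusters, and unassigned points count as misclassified. The output has *no false connections* if every output cluster lies inside a true cluster. Running times are expected times for rational input.

## 3 Main Results

**Theorem 1** (Deterministic model). *Assume (A1)–(A3). Suppose that the data have at most $K\le2^d$ patterns, and that*
$$a+b\ge1+\sigma+\eta,\qquad a\ge d/r+\sigma+\eta. \tag{3}$$
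*Given $X,d,r,a,\eta,K$, the algorithm runs in polynomial time. With $M\le(Kd)^{c_\eta\log K}$ as in (2), each of the following holds with probability at least $0.99$.*

*(a) With $n_1=KdQ\sqrt{N/M}$, it misclassifies at most $\sqrt{MN}$ points.*

*(b) If the irrelevant features are common or cluster-dependent, then with $n_1=KdQ$ it makes no false connections and misclassifies at most $M$ points.*

The probability is over the algorithm's own random choices. Substituting the table into (3) gives the following.

**Corollary 1.** *Assume (A1)–(A3) with $r=2d$, and let $K\le2^d$. In each of the three models, Theorem 1 applies whenever $\epsilon\le\epsilon^*-\sigma-\eta$.*

No algorithm can improve these three constants, whatever its running time or sample size.

**Theorem 2** (Optimality). *Let $s=2,3,4$ for the common, cluster-dependent and point-dependent models respectively. Let $p\ge2d$ be divisible by $s$, and let $N$ be divisible by $12$. There is a matrix $X$ that has two explanations in that model, each with $\epsilon=1/s$, $L\le3$ and $K\le4$, and each satisfying (A1)–(A3) with $r=2d$ and $\sigma<2d/p$. Every output misclassifies at least $N/4$ points under one of them.*

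For independent subspaces in the model of [17], the dependence on $L$ becomes polynomial.

**Theorem 3** (Independent subspaces). *Suppose that (A1) holds, $L\le2^d$, and the sum $S_1+\dots+S_L$ is direct. Suppose that its nonzero vectors have at most $\sigma p$ zeros, and that the irrelevant features are common with $\epsilon\le1/2-\sigma-\eta$. Then a polynomial-time algorithm achieves the conclusion of Theorem 1(b) with $M\le(Ld)^{c_\eta}$.*

Call the irrelevant entries **generic** if no change to them increases the rank of any submatrix of $X$. This holds almost surely if they have a joint density given the clean data and the sets $A_i$. By the Schwartz–Zippel lemma, it also holds with high probability after independent perturbations drawn from a grid of size $2^{O(p+N)}$.

**Theorem 4** (Random irrelevant entries). *Assume (A1)–(A3) with $r\ge(1+\eta)d$, $L\le2^d$ and $p\ge2/\eta$. Let the irrelevant features be cluster-dependent with generic entries. Suppose that every cluster has at least $(\sigma+\eta)p$ relevant features and at least $M$ points, where $M\le(Ld)^{c_\eta\log L}$ is given by (2) with $K=L$. Then a polynomial-time algorithm, given $X,d,L,\sigma,\eta$, recovers every $C_l$ and every $A^{(l)}$ exactly with probability at least $0.99$.*

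**Remark 1.** For fixed $L$ and $\eta$, the bounds for cluster-dependent features are polynomial in $d$. For small $\sigma$, Theorem 4 allows 99% of each cluster's features to be irrelevant, and different clusters need not share any relevant feature.

**Remark 2.** Suppose that each point is an image occluded by its own axis-parallel rectangle with adversarial content. Rounding the rectangles outward to a $t\times t$ grid increases $\epsilon$ by at most $4/t$ and gives $K\le Lt^4$. Under the assumptions of Corollary 1, with $L$ fixed, polynomially many images therefore suffice for any fixed occluded fraction below $1/4-\sigma$.

## 4 Roadmap of the Proof

We show that the test rejects mixed sets, that it accepts sets nearly spanned by one pattern, and that Descent finds such sets. Complete proofs are in the supplementary material. Two preliminary lemmas are needed.

**Lemma 1** (Isotropic subsets, after [8, 9]). *Given nonzero vectors in $\mathbb R^m$ indexed by $I$, one can find an isotropic $J\subseteq I$, together with $\Phi$, whose rank $w\ge1$ satisfies $|J|\ge|I|w/m$. The expected time is polynomial in the input size and $1/\theta$.*

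Let $B_i\subseteq[m]$ be the sampled rows that are relevant to point $i$.

**Lemma 2** (Feature sampling). *Assume (A3) and $K\le2^d$. With probability at least $0.999$:*

*(i) $|B_i\cap B_j|$ is at least $(a-\xi)m$ within a cluster and at least $(b-\xi)m$ across clusters;*

*(ii) restriction to any set of more than $(\sigma+\xi)m$ sampled rows is injective on every $S_l+S_k$;*

*(iii) no feature is drawn more than $(1/p+\xi)m$ times.*

We condition on this event from now on. In all our applications $a\ge\sigma+\eta$, so every $y_i$ is nonzero.

### 4.1 Rejecting mixed sets

A **type** $T$ is a maximal set of points with the same label and the same set $B_i$, which we denote by $B_T$. There are at most $K$ types. A type is **heavy** in $J$ if $|J\cap T|\ge d$. Every set of at least $Kd$ points has a heavy type.

**Lemma 3.** *Under (3), Test$(J)$ always rejects if two types from different clusters are heavy in $J$.*

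This lemma uses the first inequality in (3).

### 4.2 Finding sets that are accepted

Call $J$ **tight** for $T$ if $T$ is heavy in $J$ and
$$\operatorname{rank}Y_J\le\operatorname{rank}Y_{J\cap T}+\xi^2d. \tag{4}$$
A tight set may contain many corruption patterns. Condition (4) says that, up to a few dimensions, it behaves as though it had only one. This lets us treat point-dependent corruption without learning the patterns.

**Lemma 4.** *Assume (3). If $J$ and $J'$ are tight for types from the same cluster, then Test$(J\cup J')$ accepts with probability at least $2\xi$. The case $J=J'$ is allowed.*

**Lemma 5.** *Let $\alpha\le1/2$, and let $T$ be any set with $|T\cap U|\ge\alpha|U|$. With probability at least $1/Q$, Descent$(U,\alpha)$ returns an isotropic $J$ that satisfies (4) and $|J\cap T|\ge|U|/Q$.*

Lemma 5 holds for arbitrary nonzero vectors, so the values of the irrelevant entries play no role in it.

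## 5 Conclusion and future work

For disjoint subspaces in general position, with many features and enough points, the tolerable fraction of adversarial cluster-dependent features is one third, and it can be approached in polynomial time. The same argument gives one half for common features and one quarter for structured point-dependent features.

The result is theoretical. The exponent $c_\eta=O(\eta^{-5}\log(1/\eta))$ is large, and the algorithm computes exact ranks. We do not know how far the sample size can be reduced, or whether the method can be made stable under additive noise. Unrestricted point-dependent patterns also remain open under (A1)–(A3). Even with known subspaces, labelling one point then amounts to deciding which of several real linear codes is close to it in Hamming distance.

---

# Supplementary Material

**Proof of Lemma 1.** We use [9, Theorem 1.5]. Given $n$ nonzero vectors in $\mathbb R^w$, its randomized algorithm runs in time polynomial in the input size and $1/\theta$. With high probability it returns either a transformation satisfying (1), or a proper subspace $W$ containing more than $n\dim(W)/w$ of the vectors. Both outcomes can be checked, so we repeat until one is obtained. Equal vectors can be made distinct by rescaling.

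Apply this inside the span of the current vectors. In the second outcome, keep only the vectors in $W$ and continue. The rank decreases, while the number of vectors divided by their rank increases. This ratio starts at no less than $|I|/m$, which proves the lemma. $\square$

**Proof of Lemma 2.** Consider the class consisting of the sets $A_i\cap A_j$, the zero sets of nonzero vectors in the spaces $S_l+S_k$, and the singletons.

On $m$ features, the first family has at most $K^2$ traces and the third has at most $m+1$. For the second, regard features as linear functionals on $S_l+S_k$. The trace of a zero set contains each of the $m$ features that lies in its span, so it is determined by at most $2d$ of its members. The total number of traces is therefore at most
$$\Pi=K^2+L^2(em/2d)^{2d}+m+1 .$$

By the Vapnik–Chervonenkis inequality [7, Theorem 12.5], all empirical frequencies are within $\xi$ of their true values, except with probability $8\Pi e^{-m\xi^2/32}$. Since $L\le K\le2^d$, we have $\ln\Pi=O(d\ln(c_0/\eta^3))$. On the other hand, $m\xi^2/32\ge c_0d/(3200\eta)$. A large absolute $c_0$ makes the failure probability at most $0.001$, and (i)–(iii) follow. $\square$

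**Proof of Lemma 3.** Suppose the test accepts. Then there is a set $R$ of at least $(a-2\xi)m$ rows with $\operatorname{rank}Y_{R,J}<r$. Let $T,T'$ be the two heavy types, and put $R'=R\cap B_T\cap B_{T'}$. Then
$$|R'|\ge(a+b-1-3\xi)m\ge(\sigma+7\xi)m .$$
The points of both types are uncorrupted on $R'$. By (A1), their clean versions in $J$ span the sum of the two subspaces. Lemma 2(ii) and (A2) give $\operatorname{rank}Y_{R',J}\ge r$, a contradiction. $\square$

**Proof of Lemma 4.** Let the types be $T,T'$, and put $B=B_T\cap B_{T'}$, so that $|B|\ge(a-\xi)m$. By (4), the columns of $Y_{J\cup J'}$ are spanned by those of types $T,T'$ together with at most $2\xi^2d$ others. On $B$, the former lie in the restriction of a single $S_l$. Hence
$$\operatorname{rank}Y_{B,J\cup J'}\le d+2\xi^2d. \tag{5}$$

Imagine that the test keeps drawing rows indefinitely. Let $E$ be the span of the drawn rows whose indices lie in $B$. Let $\nu$ be the first time at which at most $\xi m$ rows of $B$ lie outside $E$.

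While $\dim E<d$, at most $(\sigma+\xi)m$ rows of $B$ lie in $E$. Indeed, any larger subset of $B$ has rank $d$ on $J\cap T$, by (A1) and Lemma 2(ii). In this phase each draw increases $\dim E$ with probability at least
$$a-\sigma-2\xi\ge d/r+8\xi .$$
After this phase and before time $\nu$, each draw increases $\dim E$ with probability at least $\xi$. By (5), at most $2\xi^2d$ such increases are possible. Since $d\le r$ and $\xi\le1/20$,
$$\mathbb E\nu\le\frac{d}{d/r+8\xi}+2\xi d\le\frac{r}{1+8\xi}+2\xi r\le(1-2\xi)r .$$

Markov's inequality gives $\Pr(\nu\le r-1)\ge2\xi$. On this event, the span of the first $r-1$ draws contains at least $|B|-\xi m\ge(a-2\xi)m$ rows. $\square$

**Proof of Lemma 5.** Put $\lambda=(\theta\alpha/m)^2$. Consider a round that starts from a set $I$ in which $T$ has share $\beta=|T\cap I|/|I|\ge\alpha$. Let $J$ be the chosen part and $I'$ the new set. We claim that, with probability at least $\lambda$, one of the following occurs:

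- **(A)** $J$ satisfies (4), and $|J\cap T|\ge\lambda|I|$.
- **(B)** $T$ has share at least $(1+7\theta)\beta$ in $I'$, and $|I'|\ge\lambda|I|$.

*Choosing the part.* Call a part *fair* if it has at least $\theta\beta|I|/m$ points and $T$ has share at least $(1-2\theta)\beta$ in it.

Each part contains at least a $1/m$ fraction of the points that remained when it was extracted. When the first undersized part is extracted, fewer than $\theta\beta|I|$ points therefore remain, and they include all undersized parts. The parts with too small a share contain at most $(1-2\theta)\beta|I|$ points of $T$. So the fair parts contain at least $\theta\beta|I|$ points of $T$.

With probability at least $\theta\beta$, the part $J$ is thus fair and $j\in T$. Condition on this event and on $J$, so that $j$ is uniform in $J\cap T$. Write
$$n=|J|,\qquad \beta'=|J\cap T|/n,\qquad w=\operatorname{rank}Y_J,\qquad w'=\operatorname{rank}Y_{J\cap T}.$$
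If $w-w'\le\gamma m=\xi^2d$, then (A) holds. Otherwise $w/w'\ge1+\gamma$, because $w'\le m$.

*Thresholding.* Given $j$, point $i$ survives with probability $\langle u_i,u_j\rangle^2$. By (1), $\mathbb E|I'|\le(1+\theta)n/w$. The matrix $\sum_{i\in J\cap T}u_iu_i^T$ has trace $\beta'n$ and rank $w'$. Cauchy–Schwarz applied to its eigenvalues, which is the Welch bound, gives
$$\mathbb E|I'\cap T|=\frac1{\beta'n}\Big\|\sum_{i\in J\cap T}u_iu_i^T\Big\|_F^2\ge\frac{\beta'n}{w'}\ge(1+20\theta)\frac{\beta'n}{w}.$$

Let $Z=|I'\cap T|-(1+10\theta)\beta'|I'|$. Since $\theta\le1/20$, we have $\mathbb EZ\ge8\theta\beta'n/m$. Also $Z\le\beta'n$. It follows that
$$\Pr\big(Z\ge4\theta\beta'n/m\big)\ge4\theta/m .$$
On this event the share of $T$ in $I'$ is at least $(1+10\theta)(1-2\theta)\beta\ge(1+7\theta)\beta$. Fairness gives $|I'|\ge Z\ge\lambda|I|$, so (B) holds. As $\theta\beta\cdot4\theta/m\ge\lambda$, the claim follows.

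*Iterating.* Since $\alpha(1+7\theta)^H>1$, event (B) cannot occur in all of the first $H$ rounds. With probability at least $\lambda^H$, a run of $H$ rounds therefore begins with zero or more events (B) followed by an event (A). The part in that round has $|J\cap T|\ge\lambda^H|U|$. The independent choice of $h$ selects that round with probability $1/H$. $\square$

We also use the following consequence of (1).

**Lemma 6.** *If $J$ is isotropic, $P\subseteq J$ and $|J\setminus P|\le|J|/(2m)$, then $Y_P$ and $Y_J$ have the same column span.*

*Proof.* Otherwise some unit vector $z\in\mathbb R^w$ is orthogonal to all $u_i$ with $i\in P$. Then
$$(1-\theta)|J|/m\le\sum_{i\in J}\langle z,u_i\rangle^2\le|J\setminus P|,$$
a contradiction. $\square$

## 1 Proof of Theorem 1

We may assume $N>M$. Then $Q$, $m$, $H$ and $1/\theta$ are all at most $N$, so the running time is polynomial.

Every set has a type of share at least $1/K$. Lemma 5 therefore gives the following property.

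> **(P)** If $|U|\ge KdQ$, then with probability at least $1/Q$ Descent returns a subset of $U$ that has at least $|U|/Q$ points and is tight for some type.

Apart from (P), we use only that Descent always returns an isotropic set and that $Q\ge2m$.

### 1.1 The groups

Each group has a heavy type. By Lemma 3, all its heavy types belong to one cluster, which we call its *label*. A group thus contains fewer than $Kd$ points from other clusters.

While $|U|\ge n_1Q$, property (P) and Lemma 4 show that each trial of Step 1 creates a group with probability at least $2\xi/Q$. There are at most $N$ groups, so the expected number of trials until $|U|<n_1Q$ is at most $NQ/(2\xi)$. By Markov's inequality, fewer than $n_1Q$ points are left unassigned, except with probability $0.005$.

### 1.2 The links

Suppose that two groups are linked through $J$ and $J'$. Each of these sets has a heavy type, which is also heavy in its group. By Lemma 3, the groups have the same label.

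Conversely, consider two groups with the same label. Both have at least $KdQ$ points. By (P), with probability at least $Q^{-2}$ a trial returns two tight sets of size at least $Kd$. Their types are heavy in the groups, so they belong to the same cluster. By Lemma 4, each trial links the groups with probability at least $2\xi/Q^2$. A union bound shows that all such pairs are linked, except with probability $N^2e^{-200N^2}$.

Including the event of Lemma 2, the total failure probability is below $0.01$. Outside it, each output cluster is the union of all groups with a given label.

### 1.3 Counting the errors

For (a), put $\delta=\sqrt{M/N}$, so that $n_1=KdQ/\delta$. There are at most $N/n_1$ groups. The number of errors is therefore at most
$$\frac{KdN}{n_1}+n_1Q=\frac{\delta N}{Q}+\frac{M}{2\delta}\le\delta N=\sqrt{MN}.$$

For (b), the types are the clusters. Let $G$ be a group with label $l$. It is isotropic, and $|G\setminus C_l|<Kd\le|G|/(2m)$. By Lemma 6, every column of $Y_G$ lies in the span of $Y_{G\cap C_l}$.

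Suppose that some $i\in G$ belongs to $C_k$ with $k\ne l$. Then there is $x\in S_l$ such that $x_i^0-x$ vanishes on all sampled rows relevant to both clusters. There are at least $(b-\xi)m$ such rows, and (3) implies $b\ge\sigma+\eta$. Lemma 2(ii) gives $x_i^0=x$, contrary to (A1).

Every group therefore lies inside one cluster. The only errors are the unassigned points, and there are fewer than $n_1Q\le M$ of them. $\square$

## 2 Proof of Theorem 2

Split the features into $s$ equal blocks. For each block $t$ and each letter $c\in\{0,1,2\}$, draw an independent standard Gaussian matrix $W_t^c\in\mathbb R^{(p/s)\times d}$. For a word $\omega\in\{0,1,2\}^s$, let $W(\omega)$ be the $p\times d$ matrix obtained by stacking $W_1^{\omega_1},\dots,W_s^{\omega_s}$.

Divide the points equally among the *observed words* in the table below. A point with word $\omega$ has observed column $W(\omega)z_i$, where the $z_i\in\mathbb R^d$ are independent standard Gaussian vectors.

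| $s$ | Observed words | First set of centers | Second set of centers |
|---|---|---|---|
| 2 | 00, 01, 10, 11 | 02, 10 | 20, 01 |
| 3 | 000, 100, 110, 111, 011, 001 | 200, 112, 021 | 120, 211, 002 |
| 4 | 0001, 1000, 0111, 1110 | 0000, 1111 | 0011, 1100 |

An explanation uses one set of centers. It assigns to each observed word a center $\omega'$ and one irrelevant block, outside which the two words agree. The clean point is then $W(\omega')z_i$. The assignments are as follows.

- For $s=2$, the first explanation makes block 2 irrelevant and assigns by the first letter. The second makes block 1 irrelevant and assigns by the second letter.
- For $s=3$, the irrelevant block of a cluster is the position of the letter 2 in its center. The first partition is $\{000,100\}$, $\{110,111\}$, $\{011,001\}$. The second is $\{100,110\}$, $\{111,011\}$, $\{001,000\}$.
- For $s=4$, each word is assigned to the unique center at Hamming distance one, and the differing block is irrelevant.

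Each explanation belongs to the required model, with $\epsilon=1/s$ and at most four patterns. Within an explanation, any two centers $\omega',\omega''$ differ in every position. Hence $[W(\omega'),W(\omega'')]$ has independent Gaussian entries, and almost surely all its $2d\times2d$ minors are nonzero. This gives (A1)–(A3) with $r=2d$ and $\sigma=(2d-1)/p$.

Every cluster consists of two observed words, and shares at most one word with any cluster of the other explanation. The points that an output classifies correctly under both explanations thus include at most half of each cluster. The two error counts sum to at least $N/2$. $\square$

## 3 Proof of Theorem 3

Here $K=L$, $r=2d$ and $a=b\ge1/2+\sigma+\eta$, so (3) holds. By the proof of Theorem 1, it suffices to replace Descent by a procedure that returns isotropic sets and satisfies (P) with $2m\le Q\le(Ld)^{c_\eta}$.

Given $|U|\ge2^{10}L^7d^2$, we will find, with probability $(Ld)^{-O(1)}$, a subset of size $(Ld)^{-O(1)}|U|$ in which some cluster has share at least $1/256$. Running Descent on that subset with $\alpha=1/256$ then gives the required procedure, by Lemma 5.

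### 3.1 Matching the number of features to the number of clusters

Start from $I_0=U$, and let $k_t$ be the number of clusters that are heavy in $I_t$. At stage $t$, let $k$ be the power of two in $[k_t,2k_t)$. Draw $4kd$ fresh features, restrict the points of $I_t$ to them, and discard zero columns. Let $I_{t+1}$ be the isotropic subset supplied by Lemma 1 in dimension $4kd$. Stop as soon as $k_{t+1}>k_t/2$.

There are at most $\log_2L+1$ stages, and the powers of two used are strictly decreasing. There are fewer than $4L$ such sequences. The algorithm does not know the numbers $k_t$, so it guesses the sequence uniformly and independently. It then follows the process above with probability at least $1/(4L)$. A trial that produces an empty set is discarded.

Call a stage *successful* if restriction to its sampled relevant features is injective on the sum of the $k_t$ heavy subspaces. Until injectivity holds, each draw shrinks the kernel with probability at least $a-\sigma\ge1/2$. The expected number of draws needed is at most $2k_td$, so a stage succeeds with probability at least $1/2$. All stages succeed with probability at least $1/(2L)$.

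In a successful stage, fewer than $Ld$ columns are discarded, and the rank $w$ of $I_{t+1}$ is at least $k_{t+1}d$. Provided $|I_t|\ge64L^2d^2$, we get
$$|I_{t+1}|\ge\frac{|I_t|}{2}\cdot\frac{w}{8k_td}\ge\frac{k_{t+1}}{16k_t}|I_t| .$$
The first inequality also gives $|I_{t+1}|\ge Ld$, so $k_{t+1}\ge1$. By induction and telescoping, every set has at least $|U|/(16L^5)\ge64L^2d^2$ points.

### 3.2 One thresholding step

Let the final set have $n$ points, rank $w$ and $k'$ heavy clusters. The stopping rule gives $w\le16k'd$, and also $w\le8Ld$. Fewer than $Ld\le n/(8w)$ points lie outside the heavy clusters. By (1), the sum of $u_iu_i^T$ over the heavy clusters is therefore at least $\frac n{2w}\mathrm{Id}$.

Let $\Gamma$ be the Gram matrix of these $u_i$. Its nonzero eigenvalues are at least $n/(2w)$, and its range consists of the evaluations of linear functionals on them.

Take any linear functional on one heavy subspace, and extend it by zero on the other heavy subspaces. This is possible because their sum is direct. Since the last stage succeeded, the extension is a combination of sampled relevant features. The range of $\Gamma$ thus contains, for each heavy cluster, a $d$-dimensional space of vectors supported on that cluster.

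The corresponding diagonal block $\Gamma_l$ therefore has $d$ eigenvalues of size at least $n/(2w)$, and
$$\sum_l\|\Gamma_l\|_F^2\ge\frac{k'dn^2}{4w^2}\ge\frac{n^2}{64w}.$$

Choose $j$ and $\tau$ uniformly and form $I'$ as in Descent. Then $\mathbb E|I'\cap C_{l(j)}|\ge n/(64w)$ and $\mathbb E|I'|\le2n/w$. The variable
$$Z=|I'\cap C_{l(j)}|-|I'|/256$$
is at most $n$ and has mean at least $n/(128w)$. Hence $Z\ge n/(256w)$ with probability at least $1/(256w)$. On this event $I'$ has the required size and share. $\square$

## 4 Proof of Theorem 4

Apply Lemma 2 with $K=L$, $a=\sigma+\eta$ and $b=0$. Write $B^{(l)}$ for the sampled rows relevant to $C_l$, so that $|B^{(l)}|\ge(\sigma+9\xi)m$. The clean values are one possible choice of the irrelevant entries. Genericity therefore implies
$$\operatorname{rank}X_{R,J}\ge\operatorname{rank}X^0_{R,J}\quad\text{for all }R,J, \tag{6}$$
and the same holds for $Y$ and $Y^0$.

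### 4.1 Finding a set inside one cluster

Let $U$ be a nonempty union of clusters, so that $|U|\ge M$. By (P), with probability at least $1/Q$ Descent returns an isotropic $J$ that is tight for some $C_l$ and has $|J|\ge2LdQ$.

Tightness gives $\operatorname{rank}Y_{B^{(l)},J}\le(1+\xi^2)d<r$. By (6) and Lemma 2(ii), no other cluster is heavy in $J$. Lemma 6 then shows that $Y_J$ is spanned by $Y_{J\cap C_l}$, so $\operatorname{rank}Y_{B^{(l)},J}=d$. A point from another cluster would make this rank at least $d+1$, by (6), (A1) and Lemma 2(ii). Hence $J\subseteq C_l$.

### 4.2 Recovering the cluster and its features

Let $F$ be the set of distinct sampled features. For a candidate $J$ with $|J|\ge Ld+m$, compute:

- the span $V$ of those rows of $X_{F,J}$ that are combinations of its other rows;
- the set $\hat A$ of features whose rows in $X_J$ lie in $V$;
- the set $\hat C$ of points whose restrictions to $\hat A$ lie in the column span of $X_{\hat A,J}$.

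Accept the candidate if $|\hat A|>\sigma p$ and $\operatorname{rank}X_{\hat A,J}\le d$.

Suppose that $J\subseteq C_l$. The relevant rows of $X_J$ span a $d$-dimensional space $V_l$. Since $|J|\ge d+m$, genericity implies that any $m$ or fewer irrelevant rows are independent modulo $V_l$. In particular, no irrelevant row of $X_{F,J}$ is a combination of the others.

By Lemma 2(iii) and $p\ge2/\eta$, each feature is drawn at most $6\xi m$ times. Deleting one feature thus leaves at least $(\sigma+3\xi)m$ rows of $B^{(l)}$, and these still span $V_l$ by Lemma 2(ii). So every relevant row of $X_{F,J}$ is a combination of the others.

It follows that $V=V_l$ and $\hat A=A^{(l)}$. By (6), (A1) and (A3), we also have $\hat C=C_l$. The candidate is accepted.

Conversely, an accepted candidate contains $d$ points of some cluster $C_l$. By (6), (A1) and (A3), any point from another cluster would give $\operatorname{rank}X_{\hat A,J}\ge d+1$. Hence $J\subseteq C_l$, and the preceding argument applies.

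Every accepted candidate therefore yields a cluster and its relevant features exactly. Remove that cluster from $U$ and repeat. The expected number of trials is at most $LQ$, so $\lceil200LQ\rceil$ trials suffice except with probability $0.005$. Since $LQ\le M\le N$, the running time is polynomial. $\square$
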